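# Learning Any $l$-Dimensional Convex Concept under Logconcave Distributions with Exponent Nearly Linear in $l$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise-free learning of a convex set in $\mathbf R^n$ that depends on only $l$ unknown directions, under an unknown *logconcave* distribution. The set may have any number of facets, in any position, or a curved boundary. We give an algorithm with error $\epsilon$ and running time
$$n^{O(l\log^2 l)}$$
times a factor that is independent of $n$ and, for fixed $l$, quasipolynomial in $1/\epsilon$. Previous $\epsilon$-independent exponents were at least exponential in $l$. We also prove that statistical query algorithms need exponent $\Omega(l)$, at an error that depends only on $l$. Thus the fixed polynomial dependence on $n$ known for Gaussian inputs cannot be extended to logconcave inputs by such algorithms. A second algorithm takes time $C_l\,(n^l/\epsilon)^{O(l\log l)}$, which is polynomial for every fixed $l$. It requires only the positive examples to be logconcave.

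**Key Words and Phrases:** Convex concepts, intersections of halfspaces, logconcave distributions, random sampling, statistical queries

## 1. Introduction

Say that a convex set $P\subseteq\mathbf R^n$ has *rank* at most $l$ if membership in $P$ depends only on the projection to some $l$-dimensional subspace $V$. We are given random points, labeled positive inside $P$ and negative outside, and we want a hypothesis that labels most of the distribution correctly. The basic example is an intersection of $k$ halfspaces whose normals span $V$.

Building on Blum and Kannan [1997], Vempala [2010a] learned such intersections under any logconcave distribution in time $(nkl/\epsilon)^{O(l)}$, provided that every bounding hyperplane contains the mean. He argued that the rank is the parameter that governs the problem, and suggested that his approach might handle every convex concept of low rank. For Gaussian inputs he then learned all such concepts by principal component analysis, in time $\mathrm{poly}(n)$ times a function of $l$ and $\epsilon$ [Vempala 2010b].

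For general logconcave inputs, polynomial regression applies, but the exponent of $n$ grows with $1/\epsilon$ [Kane et al. 2013]. The closest result to ours is due to Diakonikolas, Kane and Ma [2026]. Their running time is $n^{O(m)}$ times a quasipolynomial in $1/\epsilon$, where $m$ is the degree of sandwiching polynomials of constant accuracy. The bounds on $m$ that they use are at least exponential in $l$. Their algorithm also handles label noise and nonconvex concepts, which we do not consider.

This leaves open whether the right exponent of $n$ is constant, as for Gaussians, or linear in $l$, as in Vempala's bound, or much larger. We prove the following.

- An exponent $O(l\log^2l)$ suffices for every convex concept of rank $l$.
- An exponent $\Omega(l)$ is necessary for statistical query algorithms.
- With a larger exponent of $n$, the time can be made polynomial in $1/\epsilon$.

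The first algorithm rests on two observations. The positive and negative distributions always differ at a single Fourier frequency of a restricted form. Moreover, we need not guess this frequency, which would take time exponential in $n$. It is enough to guess its non-Gaussian part, since low-degree moments account for the rest. We show that this part can be extracted from random Gaussian vectors with probability $n^{-\tilde O(l)}$.

Throughout, $l\ge2$ and $0<\epsilon<1/2$. The letters $C,c$ and the $O(\cdot)$ notation denote absolute constants, and $C_l,c_l$ depend only on $l$. Our algorithms succeed with probability $9/10$, which repetition and validation amplify in the usual way.

**THEOREM 1.** *Convex concepts of rank at most $l$ can be learned to error $\epsilon$, from noise-free examples drawn from any logconcave density on $\mathbf R^n$, with time and sample complexity*
$$n^{O(l\log^2l)}\exp\big((2+\log(1/\epsilon))^{C_l}\big).$$

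**THEOREM 2.** *Let $P$ be convex of rank at most $l$. Let $\nu$ be a logconcave density supported in $P$, and let $\tau$ be any distribution on the complement of $P$. Given samples from both, a hypothesis with error at most $\epsilon$ on each can be found with time and sample complexity $C_l\,(n^l/\epsilon)^{O(l\log l)}$.*

Theorem 2 covers the setting of Theorem 1, since restriction to $P$ preserves logconcavity. Its exponent of $1/\epsilon$ is optimal up to a factor $O(\log l)$. Indeed, the standard construction with disjoint caps of a ball shows that $c_l\epsilon^{-(l-1)/2}$ examples are needed.

A *statistical query* (SQ) algorithm sees the labeled distribution only through expectations of $[-1,1]$-valued functions, each returned up to an additive tolerance.

**THEOREM 3.** *For every sufficiently large $l$ there is $\epsilon_l>0$ such that the following holds for all large $n$. Suppose an SQ algorithm learns intersections of at most $2^l$ halfspaces of rank at most $l$ to error $\epsilon_l$, under every logconcave density on $\mathbf R^n$. Then it makes at least $n^{cl}$ queries or uses a tolerance below $n^{-cl}$.*

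Our constants $C_l$ are very large, and our hypotheses are built from polyhedra but need not be convex. For a few halfspaces through the mean, our bounds do not supersede that of Vempala [2010a].

Several tools come from earlier work. Extracting a subspace from moment tensors by isoperimetry, and then recursing on convex cells, follows Diakonikolas et al. [2026]. Lemma 1(a) is in the spirit of Kothari and Steinhardt [2017] and Liu and Li [2022]. Contracting a tensor with a lucky Gaussian vector is a technique from tensor decomposition [Barak et al. 2015; Ma et al. 2016]. The lower bound uses the hidden-subspace method [Diakonikolas et al. 2017, 2021].

### 1.1. Preliminaries

A distribution is *isotropic* if it has mean zero and identity covariance. We write $G$ for a standard Gaussian vector, $\pi_U$ for orthogonal projection, and $\|\cdot\|_q$ for the $L^q$ norm.

**FACT 1** [Lovász and Vempala 2007; Fradelizi 1997].

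(a) *Marginals and convex restrictions of logconcave densities are logconcave.*

(b) *An isotropic logconcave real variable $Y$ has density at most $1$, and satisfies $\mathsf P(Y\ge0)\ge1/e$ and $\mathsf P(|Y|\ge t)\le e^{1-t}$. The density bound gives $\mathsf E\max(Y,0)\ge1/8$.*

(c) *A logconcave density $f$ on $\mathbf R^l$ with mean zero satisfies $\sup f\le e^lf(0)$.*

**THEOREM 4** [Bizeul et al. 2026]. *A logconcave distribution with covariance at most $I$ satisfies $\mathrm{Var}\,F\le C\,\mathsf E|\nabla F|^2$ for all locally Lipschitz $F$.*

A standard consequence is $\|F-\mathsf EF\|_q\le Cq\|\nabla F\|_q$ for $q\ge2$ [Milman 2009].

A *gauge* is a finite, nonnegative, convex, positively homogeneous function. Part (a) below combines Theorem 1.5 of Bizeul and Klartag [2025] with Theorem 4. Part (b) is due to Hargé [2004].

**THEOREM 5.** (a) *If $X$ is isotropic and logconcave in $\mathbf R^l$, then $\mathsf E\|G\|\le C\sqrt{\log l}\;\mathsf E\|X\|$ for every gauge.*

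(b) *If $X$ has mean zero and its density is a logconcave function times $e^{-|x|^2/2s^2}$, then $\mathsf EF(X)\le\mathsf EF(sG)$ for every convex $F$.*

For a tensor $S$, we write $|S|$ for its Frobenius norm and $S(u,\cdot)$ for its contraction with $u$. The symbol $\xi^j$ stands for $j$ copies of $\xi$. A *flattening* is a matrix obtained by dividing the indices into nonempty sets of row and column indices. The flattening with one row index is $S^\flat$, and a vector counts as a single column. For matrices, $\|\cdot\|$ is the operator norm.

Let $\Lambda(\xi)=\log\mathsf Ee^{\xi\cdot X}$. The symmetric *cumulant* tensors $K_j$ and *Appell* tensors $A_j(x)$ are defined by
$$\Lambda(\xi)=\sum_{j\ge1}K_j(\xi^j),\qquad e^{\xi\cdot x-\Lambda(\xi)}=\sum_{j\ge0}\langle A_j(x),\xi^j\rangle .$$

**LEMMA 1.** *Let $X$ be logconcave.*

(a) *If its covariance has norm $O(1)$, then $\|\langle A_j(X),S\rangle\|_q\le(Cq)^j|S|$ for $q\ge2$.*

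(b) *If $X$ is isotropic, every flattening of $K_j$ has norm at most $B^j$, for an absolute constant $B$. In particular, $|K_j(u,\cdot)|\le B^j|u|$ and $|K_j|\le\sqrt nB^j$.*

PROOF. For symmetric $S$ and $j\ge1$, the definition gives $\mathsf EA_j=0$ and $\partial_u\langle A_j,S\rangle=\langle A_{j-1},S(u,\cdot)\rangle$. So if $F$ is a vector of such polynomials of degree $j$, then $\nabla F$ is one of degree $j-1$ with the same total coefficient norm. Theorem 4 gives (a) for $q=2$ by induction. For general $q$, use $\|F\|_q\le\|F\|_2+Cq\|\nabla F\|_q$.

For (b), start from
$$e^{\Lambda(\xi+\zeta)-\Lambda(\xi)-\Lambda(\zeta)}=1+\sum_{a,b\ge1}\big\langle\mathsf E[A_a\otimes A_b],\,\xi^a\otimes\zeta^b\big\rangle .$$
By (a), the matrix $\mathsf E[A_a\otimes A_b]$ has norm at most $C^{a+b}$. Take logarithms and compare terms of bidegree $(a,b)$. This expresses $\binom{a+b}aK_{a+b}$ as a sum of at most $2^{a+b}$ tensor products of these matrices, with coefficients in $[-1,1]$, symmetrized in rows and in columns. Each term has norm at most $C^{a+b}$. □

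We describe the algorithms as if expectations and isotropic transformations were exact. When moments of order $D$ are used, every step tolerates errors of size $n^{-O(D)}$ times a quantity independent of $n$. Empirical estimates, with rejection sampling for conditional distributions, give this accuracy within the stated bounds.

## 2. The Algorithm

Both algorithms use the following procedure. Here $\eta\le1/10$ is an absolute constant fixed in Section 3.3, and $\lambda,T_0$ are specified in Section 3.1.

> **Guess$(p,h,D)$**
>
> *Input:* Samples from an isotropic logconcave distribution, and integers $p\ge1$, $h\ge12$, $D\ge4p$.
>
> Start with $v=0$. Run one stage for each $\omega=2^h,2^{h-1},\dots,2^{12}$, and then output $v$. A stage has two steps.
>
> (1) **Sample.** Put $v_0=v$ and draw standard Gaussian vectors $z_1,\dots,z_D$. For each $r\le D-2$, let $y^r_1,\dots,y^r_r$ be $\sqrt D/\lambda$ times the averages of $r$ disjoint blocks of $\lfloor D/r\rfloor$ of these vectors.
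>
> (2) **Extract.** Repeat the following a random number of times, uniform in $\{0,\dots,T_0\}$. With $e=(v-v_0)/\omega$, choose at random one of these matrices, together with its threshold $\beta$:
>
> - $K_{r+2}(y_1^r-e,\dots,y^r_r-e,\cdot,\cdot)$ with $\beta=\eta^r$, for $1\le r\le D-2$;
> - $SS^T$ with $S=K_j(v,\cdot)^\flat$ and $\beta=p^{-D}$, for $2\le j\le D$.
>
> Take the span of its eigenvectors whose eigenvalues have absolute value at least $\beta/4$. Add to $v$ a uniform random point of the ball of radius $2^h\sqrt p$ in this span.

The algorithm for Theorem 1 grows a tree of convex cells and labels each leaf by majority. It divides a cell as follows. Put $H=2+\log(1/\epsilon)$. The parameters satisfy $p,D=O(l\log^2l)$, $h=O(\log l)$ and $J\le H^{C_l}$, with $J$ an integer, and $\rho>0$ depends only on $l$.

> **Convex-Split**
>
> *Input:* Labeled examples from a logconcave distribution $\mu$, with positive and negative conditional distributions $\nu$ and $\tau$.
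>
> (1) **Scale.** Make $\nu$ isotropic. If a unit vector $u$ has $\mathsf E_\mu(u\cdot x)^2\ge C$, let $U$ be its span and go to Step 4.
>
> (2) **Guess a frequency.** On $\nu$, run $v_1=\mathrm{Guess}(2l,h,D)$ and $v_2=\mathrm{Guess}(p,12,D)$. Put $v=\hat tv_1+v_2$, with $\hat t$ uniform in $[-8,8]$.
>
> (3) **Identify a subspace.** Using the Appell tensors of $\mu$, form
> $$T_{w,j}=(\mathsf E_\nu-\mathsf E_\tau)\big[e^{iw\cdot x}A_j(x)\big],\qquad w\in\{0,v\},\quad 0\le j\le D.$$
> Let $U$ be spanned by $v$ and the left singular vectors, with singular value at least $\rho$, of the real and imaginary parts of the matrices $T_{w,j}^\flat$, $j\ge1$.
>
> (4) **Partition.** Cut space by the hyperplanes $u\cdot x=m/J$, for $u$ in an orthonormal basis of $U$ and integers $|m|\le J^2$.
>
> (5) **Output.** Among $C_ln^{O(l\log^2l)}$ trials, return the partition on whose cells $\nu$ and $\tau$ have the largest total variation distance.

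## 3. Analysis

We first analyze Guess and then show that a frequency worth guessing exists. The two learning theorems follow.

### 3.1. Guessing the Non-Gaussian Part of a Vector

**THEOREM 6.** *Let $X$ be isotropic and logconcave, and fix $\theta$ with $|\theta|\le2^h\sqrt p$. If $h>12$, assume also that $\Lambda(\theta)\le p$. Guess runs in time $C_{D,h}n^{O(D)}$, and with probability at least $n^{-O(ph)}/C_{D,h}$ its output satisfies*
$$\|(\theta-v)\cdot X\|_q\le C_0(\sqrt{pq}+\eta q)\quad\text{for all even }q\le D.\tag{1}$$
*The absolute constant $C_0$ does not depend on $\eta$.*

**LEMMA 2.** *For $1\le r\le j-2$ and independent standard Gaussians $g_1,\dots,g_r$,*
$$\mathsf E\|K_j(g_1,\dots,g_r,\cdot)^\flat\|\le B^j\Big(C\sqrt{1+(\log n)/r}\Big)^r.$$

PROOF. The noncommutative Khintchine inequality [Lust-Piquard 1986] concerns a sum $\sum_i\gamma_iM_i$ of matrices with independent standard Gaussian coefficients. For $q\ge2$, it bounds the $L^q$ norm of its Schatten $q$-norm by $C\sqrt q$ times the sum of the Schatten $q$-norms of the block row and the block column formed by the $M_i$.

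Apply it $r$ times, as in Haagerup and Pisier [1993]. We get $(C\sqrt q)^r$ times a sum of $2^r$ Schatten $q$-norms of flattenings of $K_j$. Each is at most $n^{1/q}B^j$, by the operator and Frobenius bounds of Lemma 1(b). Take $q=2+(\log n)/r$. □

PROOF OF THEOREM 6. We construct an ideal run that knows $\theta$, and then show that Guess can follow it. Write $C_*$ for constants that depend only on $D$ and $h$.

*The ideal run.* In stage $\omega$ put $\xi=(\theta-v)/\omega$. We maintain $|\xi|^2\le p$. Consider the matrices $M$ of Step 2, with every $y_i^r-e$ replaced by $\xi$. By Lemma 1(b), they have Frobenius norm at most $C_*$.

Suppose that $|\xi^TM\xi|>\beta p$ for one of them. Eigenvalues of absolute value below $\beta/2$ contribute at most $\beta p/2$. There are at most $C_*$ other eigenvalues, each of size at most $C_*$. So one of their unit eigenvectors $u$ has $|u\cdot\xi|\ge1/C_*$. Add $\omega(u\cdot\xi)u$ to $v$. This decreases $|\xi|^2$ by $(u\cdot\xi)^2$.

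After at most $T_0=C_*$ steps no such matrix remains, and the stage ends. At that point,
$$|K_j(\xi^j)|\le\eta^{j-2}p,\qquad|K_j(v,\xi^{j-1})|\le1\qquad(2\le j\le D).\tag{2}$$

If $\omega\ge2^{13}$, we claim that (2) forces $|\xi|^2\le p/4$. The invariant then survives the halving of $\omega$.

To prove the claim, put $Y=\xi\cdot X$, $s=100p$ and $m_k=\mathsf E(Y+s)^k$. The moment-cumulant relation gives, for any vector $w$,
$$\mathsf E[(w\cdot X)(Y+s)^k]=\sum_{i=1}^k\frac{k!}{(k-i)!}\,(i+1)K_{i+1}(w,\xi^i)\,m_{k-i}.\tag{3}$$
By induction, $m_{k+1}/m_k\in[s/2,2s]$ for $k<4p$. Indeed, $m_1=s$, and (3) with $w=\xi$ gives
$$|m_{k+1}-sm_k|\le p\,m_k\sum_{i\ge1}(i+1)(0.08)^i\le p\,m_k.$$

Now take $k=2p$ and $W=(Y+s)^k/m_k$, so that $W\ge0$ and $\mathsf EW=1$. If $|\xi|^2>p/4$, then (2) and (3) with $w=\theta=v+\omega\xi$ give
$$\mathsf E[W\,\theta\cdot X]\ge\omega\Big(\frac{k|\xi|^2}{2s}-\eta p\sum_{i\ge2}(i+1)(0.04)^i\Big)-1\ge\frac{\omega p}{600}-1>4p.$$
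On the other hand, the Gibbs variational inequality and Jensen's inequality give
$$\mathsf E[W\,\theta\cdot X]\le\Lambda(\theta)+\log\mathsf EW^2\le p+k\log4\le4p.$$
This proves the claim.

After the last stage, $\theta-v=2^{12}\xi$. The number $\mathsf EY^q/q!$ is the coefficient of $t^q$ in $e^{\Lambda(t\xi)}$. By (2), it is at most $t^{-q}e^{2pt^2}$ for $0<t\le1/(2\eta)$. Taking $t=\min(\sqrt{q/p},1/(2\eta))$ gives $\|Y\|_q\le e^2(\sqrt{pq}+2\eta q)$. So (1) holds for the ideal output. By Fact 1(b), it also holds for every vector within $1/D$ of it, after increasing $C_0$.

*A lucky sample.* Set $\lambda^2=C\eta^{-2}(\log n+L)$, where $L\ge D$ is chosen below. The constants $C_*$ will not depend on $L$.

Fix a stage, and let $\xi_0$ be the ideal $\xi$ at its start. Suppose first that each $z_i$ has mean $\lambda\xi_0/\sqrt D$. Then $y_i^r=\xi_0+\sigma g_i$, where $\sigma\le\sqrt{2r}/\lambda$ and $g_1,\dots,g_r$ are independent standard Gaussians. Along the ideal run, $y^r_i-e=\xi+\sigma g_i$.

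Expand a matrix of the first type multilinearly. We get the ideal matrix $M$, the pure noise $N=\sigma^rK_{r+2}(g_1,\dots,g_r,\cdot,\cdot)$, and mixed terms. With probability at least $1/2$, the following hold for all $r$ and all ideal steps of the stage.

1. $\|N\|\le\eta^r/16$. Indeed, Lemma 2 gives $\mathsf E\|N\|\le(\eta/200)^r$.
2. Every mixed term, and the vector $Nu$, has norm at most $C_*/\lambda$. Each contains a fixed vector, $\xi$ or $u$, so Lemma 1(b) bounds its expected squared Frobenius norm by $C_*/\lambda^2$.
3. Every contraction $S$ of $K_{r+2}$ with a subset of the $\sigma g_i$ has $\|S^\flat\|\le C_*$, by Lemma 2.

Here we used Markov's inequality and the fact that the ideal run does not depend on the $g_i$.

The shift of $(z_1,\dots,z_D)$ has squared length at most $\lambda^2p$. By Cauchy–Schwarz, the same event has probability at least $e^{-\lambda^2p}/4$ without the shift. The stages are independent, so all of them are lucky with probability at least $n^{-O(ph)}e^{-O(Lph)}$.

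*Following the ideal run.* Suppose that all stages are lucky, that the discrete random choices agree with the ideal ones, and that $v$ has so far stayed within $\delta\le1$ of its ideal value. The chosen matrix is then
$$\tilde M=M+N+E,\qquad\|E\|\le C_*(\delta+1/\lambda),$$
with $N=0$ for the second type.

If $\|E\|\le\beta/16$, Weyl's inequality bounds the dimension of the selected span by the number of eigenvalues of $M$ of absolute value at least $\beta/8$. This is at most $C_*$.

If $Mu=\alpha u$ with $|\alpha|\ge\beta/2$, as in the ideal step, then $|\tilde Mu-\alpha u|\le C_*(\delta+1/\lambda)$. Hence $u$ is within $C_*(\delta+1/\lambda)$ of the span. With probability at least $(\delta_0/C_*)^{C_*}$, the random increment is within $\delta_0$ of the projection of the ideal increment.

One step therefore changes the error from $\delta$ to at most $C_*(\delta+1/\lambda)+\delta_0$. There are at most $hT_0$ steps. Choose $L$ and $1/\delta_0$ large in terms of $D$ and $h$. Then the condition on $E$ always holds, and the final error is at most $1/D$. All the choices in Step 2 together cost a probability factor independent of $n$. □

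The point of this argument is that one lucky sample serves every step of a stage. A fresh sample at each step would multiply the exponent of $n$ by $T_0$.

### 3.2. A Distinguishing Frequency

**LEMMA 3.** *There is $d=\Theta(l\log l)$ with the following property. Let $\nu$ be isotropic and logconcave on $\mathbf R^l$, supported in a convex set $P$, and let $\tau(P)=0$. Then there is $\zeta=t\theta+\xi$ with*
$$|t|\le8,\qquad\Lambda_\nu(\theta)\le2l,\qquad|\theta|\le Cl,\qquad|\xi|^2\le Cl\log^2l,$$
*such that $|(\mathsf E_\nu-\mathsf E_\tau)e^{i\zeta\cdot x}|\ge e^{-5d}$.*

PROOF. We reweight $\nu$ so that it lies deep inside $P$, build a test function from the weight, and expand that function in characters.

*The weight.* Let $f$ be the density of $\nu$ and $\|\cdot\|_P$ the gauge of $P$. Since $\mathsf E_\nu\|x\|_P\le1$, Theorem 5(a) gives $\mathsf E\|sG\|_P\le1/20$ for $s=c/\sqrt{\log l}\le1$.

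Let $b$ minimize the coercive function $b\mapsto\mathsf E_\nu e^{b\cdot x-|x|^2/2s^2}$. The distribution $\nu'$ with density proportional to $e^{b\cdot x-|x|^2/2s^2}f(x)$ then has mean zero. By Fact 1(c),
$$b\cdot x-|x|^2/2s^2-l\le\log\big(f(0)/f(x)\big).$$
The left side is concave and the right side is convex, so some affine function $2\theta\cdot x-\kappa$ lies between them. At $x=0$ we find $0\le\kappa\le l$. Maximizing over $x$ in the left inequality shows that $a=s^2(b-2\theta)$ satisfies $|a|^2\le2ls^2$. The right inequality and logconcavity give
$$\mathsf E_\nu e^{\theta\cdot x}\le e^{l/2}\int\sqrt{f(0)f(x)}\,dx\le e^{l/2}\int f(x/2)\,dx\le e^{2l}.$$
By Fact 1(b), $\theta\cdot x\ge|\theta|/10$ with probability at least $1/4$. Hence $|\theta|\le Cl$.

Put $\varphi(x)=e^{-|x-a|^2/2s^2}$. The density of $\nu'$ is $e^{2\theta\cdot x}\varphi f/Z$, and Jensen's inequality gives $Z\ge e^{-2l/s^2}$. Take $d=Cl/s^2$ with $C$ large, so that $Z\ge e^{-d}$.

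*The test function.* Let $g(x)=\mathsf P(x+sG\in P)$. By convexity, $g\le1/2$ outside $P$. By Markov's inequality and Theorem 5(b),
$$\mathsf E_{\nu'}g\ge1-2\,\mathsf E\|sG\|_P\ge0.9,\qquad\mathsf E_{\nu'}(2\theta\cdot x)^2=O(l^2).$$
With $\Phi$ the standard normal distribution function, define
$$\chi(y)=e^y\,\Phi\big((d-y)/\sqrt d\big),\qquad\Psi(x)=\chi(2\theta\cdot x)\,\varphi(x)\,\big(g(x)-\tfrac12\big).$$
Then $\mathsf E_\tau\Psi\le0$. By Chebyshev's inequality, the factor $\Phi$ has mean at least $0.9$ under $\nu'$. Hence $\mathsf E_\nu\Psi\ge Z(0.4-0.05)\ge e^{-d}/3$.

*Its frequencies.* The function $\chi$ is $e^{-d/2}$ times the convolution of $e^y\mathbf 1_{y\le2d}$ with $N(0,d)$. So it is the Fourier transform of a complex measure dominated by $e^{2d}N(0,1/d)$. Also,
$$\varphi(x)\big(g(x)-\tfrac12\big)=\int\big(\mathbf 1_P(y)-\tfrac12\big)\frac{e^{-|y-a|^2/4s^2}}{(2\pi s^2)^{l/2}}\;e^{-|x-(a+y)/2|^2/s^2}\,dy .$$
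This is the Fourier transform of a measure dominated by $2^{l/2}N(0,2I/s^2)$. Therefore
$$\Psi(x)=\int e^{i(t\theta+\xi)\cdot x}\,m(dt,d\xi),\qquad|m|\le e^{3d}\,N(0,4/d)\otimes N(0,2I/s^2).$$

The region where $|t|>8$ or $|\xi|^2>Cd/s^2$ has Gaussian measure at most $e^{-6d}$. If the lemma failed, we would get $e^{-d}/3\le e^{3d}(e^{-5d}+2e^{-6d})$, which is false. □

### 3.3. Identifying a Useful Subspace

**LEMMA 4.** *Suppose both labels have probability at least $\epsilon$ under $\mu$. With probability at least $n^{-O(l\log^2l)}/C_l$, one trial of Convex-Split gives a partition on whose cells $\nu$ and $\tau$ have total variation distance at least $H^{-C_l}$. Every trial has at most $\exp(H^{C_l})$ cells.*

PROOF. If Step 1 finds $u$, then $\mu(|u\cdot x|>10)\ge1/2$ by Fact 1(b), provided the constant in that step is large. This event has $\nu$-probability at most $1/100$, so it has $\tau$-probability at least $1/2$, and we are done.

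Otherwise $\mu$ has bounded mean and covariance, and Lemma 1(a) applies to it. Since $\nu,\tau\le\mu/\epsilon$, the $L^2$ norm of a function under either one is at most $e$ times its $L^H(\mu)$ norm. So $|T_{w,j}|\le H^{C_l}$ and $\dim U\le H^{C_l}$. This bounds the number of cells.

Apply Lemma 3 to the marginals on $V$, obtaining $\zeta=t\theta+\xi$. Choose $h$ and $p\ge2l$ so that the bounds in that lemma ensure $|\theta|\le2^h$ and $|\xi|^2\le p$. With the claimed probability, $v_1$ satisfies (1) for $\theta$, $v_2$ satisfies (1) for $\xi$, and $|\hat t-t|\le1/(Dl)$.

Put $\zeta'=\zeta-v$ and $Y=\zeta'\cdot x$. Under $\nu$,
$$\|Y\|_D\le9C_0(\sqrt{pD}+\eta D)+C\le D/10,$$
once $\eta$ is a small constant and the even integer $D$ is a large constant multiple of $p+d$. Writing $\gamma=e^{-5d}$, we get $\mathsf E_\nu Y^D/D!\le(e/10)^D\le\gamma/4$. Also $|\zeta'|,|v|\le C_l$.

Let $\Delta=\mathsf E_\nu-\mathsf E_\tau$. The Taylor polynomial of $e^{iY}$ of degree $D-1$ has pointwise error at most $Y^D/D!$. Thus
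$$\gamma\le\big|\Delta[e^{iv\cdot x}e^{iY}]\big|\le\sum_{j<D}\frac{|\Delta[e^{iv\cdot x}Y^j]|}{j!}+\frac{|\Delta Y^D|}{D!}+\frac\gamma2 .$$
Each $Y^j$ is a combination of the polynomials $\langle A_k(x),\zeta'^k\rangle$, $k\le j$, with coefficients bounded by $C_l$. So $|T_{w,j}(\zeta'^j)|\ge c_l$ for some $w$ and $j$.

Replace $\zeta'$ by $\zeta''=\pi_U\zeta'$, one slot at a time. Each replacement changes the value by at most $2\rho|\zeta'|^j$. For small enough $\rho$, the function
$$F(x)=e^{iw\cdot x}\langle A_j(x),\zeta''^j\rangle$$
therefore satisfies $|\Delta F|\ge c_l/2$. Its second factor is a polynomial in $\zeta''\cdot x$ with coefficients bounded by $C_l$. In particular, $F$ depends only on $\pi_Ux$.

Both $F$ and $|\pi_Ux|$ have second moments at most $H^{C_l}$ under $\nu$ and $\tau$. By Chebyshev and Cauchy–Schwarz, setting $F$ to zero outside a suitable box in $U$ of side $H^{C_l}$ changes $\Delta F$ by at most $c_l/8$. Inside the box, the size and Lipschitz constant of $F$ are at most a larger power of $H$.

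So, for suitable $J\le H^{C_l}$, some function that is constant on cells and bounded by $H^{C_l}$ has discrepancy at least $c_l/4$. The lemma follows. □

### 3.4. Proof of Theorem 1

We use the potential of Kearns and Mansour [1999]. Give a cell $Q$ the weight $\sqrt{\mu(Q\cap P)\,\mu(Q\setminus P)}$, which bounds the error of its majority label. A split with total variation distance $\alpha$ multiplies the total weight of the cell by at most $\sqrt{1-\alpha^2}$. Cells are convex, so Lemma 4 supplies such a split with $\alpha=H^{-C_l}$.

Grow the tree to depth $\lceil2\alpha^{-2}\log(1/\epsilon)\rceil$. It has at most $N=\exp(H^{C_l})$ nodes. Leave a cell unsplit if its mass is below $\epsilon/N$, or if one label has conditional probability below $\epsilon$ in it. These leaves contribute error at most $2\epsilon$. The leaves at full depth have total weight at most $\epsilon$.

Each split, including rejection sampling and amplification over all $N$ nodes, takes time $n^{O(l\log^2l)}\exp(H^{C_l})$. Rescaling $\epsilon$ completes the proof. □

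### 3.5. Proof of Theorem 2

Here we use Guess to find normals of supporting hyperplanes from the positive examples alone. Let $T=\lceil Cl\log l\rceil$.

**LEMMA 5.** *Given samples from $\nu$ and a distribution $\tau$ on $m$ given points outside $P$, we can find, in time $C_ln^{O(lT)}\mathrm{poly}(m)$, an intersection $Q$ of at most $T+1$ halfspaces with*
$$\tau(Q)\ge\frac1{C_ln^2},\qquad\nu(Q)\le\tfrac12\,\tau(Q)^{1+1/T}.$$

PROOF. Make $\nu$ isotropic. Let $t_0$ be a large constant, $R=\lceil2t_0\sqrt l\rceil$ and $\delta=c/l^2$. For a convex cell $Q$, let $m_Q$ and $\Sigma_Q$ be the mean and covariance of $\nu|Q$, and put $\sigma_Q(w)^2=w^T\Sigma_Qw$.

Call a halfspace $\{w\cdot x\le b\}\supseteq P$, with $w\in V$ a unit vector, *near* if $b-w\cdot m_Q\le R\sigma_Q(w)$. We build a binary tree of depth at most $T$. A cell with no near halfspace is a *far* leaf. A cell whose near halfspaces all have $\sigma_Q(w)<\delta$, and which is not far, is a *thin* leaf.

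*Splitting the other cells.* Take a near halfspace with $\sigma_Q(w)\ge\delta$. In isotropic coordinates for $\nu|Q$, its unit normal $\bar w$ satisfies $\bar w\cdot x\le R$ almost surely.

Apply Theorem 6 with $p=4^hR^2$, $D=4p$ and $\theta=(p/R)\bar w$. Then (1) with $q=2$ gives $|\theta-v|\le C2^{-h}|\theta|$. For a large constant $h$, a list of $C_ln^{O(l)}$ normalized outputs thus contains a vector $u$ with $|u-\bar w|\le1/8$. Split $Q$ at $u\cdot x=0$.

In the original coordinates, the weighted average of the children's covariances is $\Sigma_Q-zz^T$. Here $z$ is the covariance of $x$ with the indicator of one side, divided by the standard deviation of that indicator. Fact 1(b) gives
$$|z\cdot w|\ge\big(\tfrac14-\tfrac18\big)\sigma_Q(w).$$

Consider the potential $\det(\Sigma_Q|_V+\delta^2I)^{1/l}$. Subtracting $zz^T$ multiplies the determinant by at most
$$1-\frac{(z\cdot w)^2}{\sigma_Q(w)^2+\delta^2}\le1-\frac1{128}.$$
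Since $\det^{1/l}$ is concave, the average potential falls by a factor $e^{-1/(128l)}$. It starts below $2$ and is always at least $\delta^2$. So the nodes at depth $T$ have total $\nu$-mass at most $2\delta^{-2}e^{-T/(128l)}\le1/2000$.

*Thin leaves.* By Fact 1(b), every halfspace containing $P$ has $b\ge1/8$. By Chebyshev's inequality, three quarters of the $\nu$-mass of a thin leaf therefore lies outside $(1-\kappa)P$, where $\kappa=9(R+2)\delta$.

The marginal density $f$ on $V$ satisfies $f((1-\kappa)x)\ge e^{-l\kappa}f(x)$, by logconcavity and Fact 1(c). Hence $\nu((1-\kappa)P)\ge1-2l\kappa$. So the thin leaves also have total mass at most $1/2000$.

*Choosing a leaf.* Leaves with $\tau(Q)<2^{-T-2}$ carry at most a quarter of $\tau$. The others are *heavy*, and satisfy $\tau(Q)^{1/T}\ge1/4$.

If the thin leaves and the nodes at depth $T$ carry half of $\tau$, some heavy one has
$$\nu(Q)\le\tau(Q)/250\le\tau(Q)^{1+1/T}/60.$$
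Otherwise some heavy far leaf has $\nu(Q)\le4\tau(Q)\le16\,\tau(Q)^{1+1/T}$, and we cut it once more.

*Cutting a far leaf.* Use isotropic coordinates for $\nu|Q$. Every negative point can be separated from $P$ by a halfspace, and this halfspace is not near. So its projection to the relevant $l$-dimensional subspace has length at least $R$.

Shrink every negative point longer than $L=2t_0\sqrt n$ to length $L$. At least half of $\tau|Q$ is unchanged or at least half is shrunk. The resulting second moment matrix thus has top eigenvalue at least $\min(R^2/2l,\,L^2/2n)\ge2t_0^2$.

Let $u$ be a top unit eigenvector. Some $t\in[t_0,L]$ has $\tau(|u\cdot x|\ge t\mid Q)\ge t^{-3}$, since otherwise the eigenvalue would be at most $t_0^2+2/t_0$. One of the two halfspaces $F=\{\pm u\cdot x\ge t\}$ then satisfies
$$\tau(F\mid Q)\ge t^{-3}/2,\qquad\nu(F\mid Q)\le e^{1-t}\le\tau(F\mid Q)^2/1000.$$
Hence $Q\cap F$ has the required properties, with a factor $30$ to spare.

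*The search.* At every node, the algorithm tries every vector of the list, and also the cut just described. This gives $(C_ln^{O(l)})^T$ candidates. Every node has $\nu$-mass at least $3^{-T}$ by Fact 1(b), so it can be sampled. The spare factor lets us test the candidates by sampling. □

PROOF OF THEOREM 2. Draw $m$ negative examples, and put $\epsilon'=\epsilon/(1+\log m)$. We cover these examples by polyhedra. Let $\hat\tau$ be uniform on those not yet covered.

Apply Lemma 5 repeatedly, each time conditioning on the current region. The regions $Q_1\supseteq Q_2\supseteq\cdots$ satisfy $\nu(Q_i)\le2^{-i}\hat\tau(Q_i)^{1+1/T}$. Stop when sampling confirms that $\nu(Q_i)\le\epsilon'\hat\tau(Q_i)$. Until then $\nu(Q_i)\ge\epsilon'\hat\tau(Q_i)/2$, so
$$i\le\log_2(2/\epsilon'),\qquad\hat\tau(Q_i)\ge(\epsilon'/2)^T,\qquad\nu(Q_i)\ge(\epsilon'/2)^{T+1}.$$
The final region covers a fraction at least $a=(\epsilon'/2)^T/(C_ln^2)$ of the remaining examples. Label it negative, discard these examples, and start again.

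There are $O(a^{-1}\log m)$ rounds. The fractions covered sum to at most $1+\log m$, so the union of the regions has $\nu$-mass at most $\epsilon$. Label its complement positive.

The hypothesis is a formula of fixed shape in $N=O(Ta^{-1}\log m\,\log(2/\epsilon'))$ halfspaces, so it lies in a class of VC-dimension $O(nN\log N)$. It is correct on all $m$ negative examples, and $N$ is polylogarithmic in $m$. Therefore $m=C_l\,\mathrm{poly}(n)\,\epsilon^{-O(T)}$ suffices for error $\epsilon$ on $\tau$. The time bound follows. □

## 4. The Lower Bound

Let $\gamma$ be the standard Gaussian measure. We construct a concept whose positive and negative examples both imitate $\gamma$. The negatives lie in tiny caps at the nodes of a random cubature formula.

**LEMMA 6.** *For a small constant $\kappa>0$ and all large $l$, there are a logconcave density on $\mathbf R^l$ and an intersection $P$ of at most $2^l$ halfspaces with the following property. The conditional distributions on $P$ and on its complement have bounded densities relative to $\gamma$, and both match its moments up to degree $d=\lfloor\kappa l\rfloor$.*

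PROOF. Let $\mathbf h(x)$ be the vector of orthonormal Hermite polynomials of degree at most $d$, and let $e_0=\int\mathbf h\,d\gamma$. Mehler's formula gives
$$|\mathbf h(x)|^2\le\kappa^{-d}(1-\kappa^2)^{-l/2}e^{\kappa|x|^2}.$$
Put $E=e^{l/10^4}$. For small $\kappa$ and large $l$, this number bounds $9^d$, the number of entries of $\mathbf h$, and $|\mathbf h|^2$ on the ball $|x|\le2\sqrt l$.

Hypercontractivity gives $\int|\mathbf h|^4d\gamma\le E^3$. A directional derivative multiplies the norm of the Hermite coefficients by at most $\sqrt d$. So a polynomial $a\cdot\mathbf h$ and its first two derivatives are bounded by $E^2|a|$ on the ball.

*The nodes.* Draw $N=\lceil e^{l/200}\rceil$ Gaussian points. By Gaussian tail bounds and Markov's inequality, with positive probability
$$\frac l2\le|x_i|^2\le2l,\qquad x_i\cdot x_j\le\frac l4\ \ (i\ne j),\qquad\Big\|\frac1N\sum_i\mathbf h(x_i)\mathbf h(x_i)^T-I\Big\|\le e^{-l/500}.$$
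Fix such points, and define the convex body
$$\Omega=\big\{x:\ |x|\le2\sqrt l,\ \ x\cdot x_i+|x-x_i|^2/100\le|x_i|^2\ \text{for all }i\big\}.$$
It contains $\Omega_0=\{x:|x|\le2\sqrt l,\ x\cdot x_i\le l/4\text{ for all }i\}$. Each of the last constraints fails with probability at most $e^{-l/64}$, so $\gamma(\Omega_0^c)\le e^{-l/100}$.

*The negatives.* Let $P=\{x:x\cdot x_i\le|x_i|^2-t_i\text{ for all }i\}$. The point $x_i$ satisfies its own constraint in $\Omega$ with equality and all the others strictly. So the $i$th halfspace removes from $\Omega$ a cap of positive measure within distance $10\sqrt{t_i}$ of $x_i$.

Choose tiny $t_i>0$ for which the caps have equal Gaussian measure and $\Omega_0\subseteq P$. Let $\tau_0$ be $\gamma$ conditioned on $\Omega\setminus P$. Then $\Gamma=\int\mathbf h\mathbf h^Td\tau_0$ is within $2e^{-l/500}$ of $I$. Put $g_1=(\Gamma^{-1}e_0-e_0)\cdot\mathbf h$. Its coefficient vector has norm $O(e^{-l/500})$, and $\int(1+g_1)\mathbf h\,d\tau_0=e_0$.

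*The positives.* The nodes are at distance at least $\sqrt{l/2}$ from each other. Take a smooth $\chi:\mathbf R^l\to[0,1]$, with first two derivatives $O(1)$, that equals $1$ within distance $1$ of the nodes and vanishes beyond distance $2$. It vanishes on $\Omega_0$. We seek $g_2=a\cdot\mathbf h$ with
$$\int_{\Omega\cap P}\big(1+\chi g_1+(1-\chi)g_2\big)\,\mathbf h\,d\gamma=e_0 .$$
This is a linear system in $a$. Its matrix differs from $I$, and its right side from $0$, by at most
$$2\int_{\Omega_0^c}|\mathbf h|^2d\gamma\le2E^{3/2}e^{-l/200}.$$
So it has a solution with $|a|\le e^{-l/500}$.

The function $\chi g_1+(1-\chi)g_2$ and its first two derivatives are $o(1)$ on $\Omega$. Hence $(1+\chi g_1+(1-\chi)g_2)\gamma$, restricted to $\Omega$ and normalized, is logconcave. Its two conditional distributions have the required moments by construction. □

PROOF OF THEOREM 3. Let $A$ be a uniformly random $l\times n$ matrix with orthonormal rows. Let $Ax$ and the label be distributed as in Lemma 6, and let the component of $x$ in $\ker A$ be an independent standard Gaussian. The distribution of $x$ is logconcave. Let $\epsilon_l$ be half the probability of the rarer label.

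For either label, write the conditional density relative to $\gamma$ as $1+L_A$. The function $L_A$ has no Hermite components of degree at most $d$, so
$$|\langle L_A,L_{A'}\rangle|\le C_l\|AA'^T\|^{d+1}.$$
For independent $A$ and $A'$ we have $\mathsf E\|AA'^T\|^{2d+2}\le C_ln^{-d-1}$. Thus, for any $F$ with $|F|\le1$,
$$\mathsf E_A\langle L_A,F\rangle^2=\big\langle\mathsf E[L_A\otimes L_A],F\otimes F\big\rangle\le\big(\mathsf E\langle L_A,L_{A'}\rangle^2\big)^{1/2}\le C_ln^{-d/2}.$$

Fix the algorithm's random bits. Answer its queries as if $x$ were Gaussian and the label were independent of $x$, with the correct bias. The queries and the final hypothesis then do not depend on $A$.

By Chebyshev's inequality, each answer is correct to within $n^{-d/8}$, except with probability $C_ln^{-d/4}$. If there are at most $n^{d/8}$ queries, all answers are valid with probability $1-o(1)$.

The same estimate applies to the hypothesis. With probability $1-o(1)$, its error rates on the two labels sum to $1-o(1)$. Its total error then exceeds $\epsilon_l$. □

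## 5. Discussion

For noise-free logconcave inputs, an exponent of $n$ nearly linear in the rank suffices for every convex concept, and SQ algorithms need a linear one once the error is small enough in terms of the rank.

We have not obtained nearly optimal exponents of $n$ and $1/\epsilon$ in a single algorithm. Together, Theorems 1 and 2 give time $C_l(n/\epsilon)^{\tilde O(l)}$ when $\log(1/\epsilon)\le(\log n)^{c_l}$ and when $\epsilon\le n^{-l}$. The range in between is open. It would also be interesting to remove the factor $\log^2l$, to reduce the constants $C_l$, and to find the best exponent when the error is an absolute constant.
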